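# Constant-Factor Consistency for the Minimum Weight All Different Constraint in Time $O(d^{1+\delta})$ per Search Branch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arc-consistency for the minimum weight all different constraint takes $n$ shortest path computations per call, and one branch of a search tree can make $d$ calls, where $d$ is the sum of the domain sizes. We show that approximate consistency can be maintained down an entire branch in time close to the size of the constraint. Assume polynomially bounded integer costs. For every $\delta>0$ there is a constant $\gamma$ and a randomized algorithm with total time $O(d^{1+\delta})$, with high probability. It never removes a consistent value, and every value that it keeps has a support whose cost exceeds the optimum by less than $\gamma$ times the current gap. The solver may react to the filtered domains, but does not see the random bits. For $\gamma=1+\varepsilon$ we give a deterministic algorithm with total time $n\,d^{1+o(1)}/\varepsilon^3$. Both results extend to the global cardinality constraint with costs.

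**Keywords:** optimization constraint, cost based filtering, approximated consistency, minimum weight all different constraint, decremental minimum cost flow

## 1 Introduction

Cost based filtering [11] uses the objective of a problem to shrink variable domains. Its model case is the *minimum weight all different constraint* [5], which requires $n$ variables to take distinct values at a total cost below a bound $\beta$. Sellmann [16] achieved arc-consistency in time $O(n(d+m\log m))$, where $m$ is the number of values and $d$ is the sum of the domain sizes. Régin [14] treated the more general global cardinality constraint with costs. Sellmann left two questions. Can filtering be as fast as cost scaling, which solves the assignment problem in time roughly $\sqrt n\,d$ [12]? And can it be made incremental?

Since then, the optimum has become computable in time $d^{1+o(1)}$ [3], and it can be compared with a threshold under deletions in the same total time [4]. Filtering has not followed. Recent propagators save shortest path computations in practice [15], and subcubic all-pairs shortest paths [1] save a small power of $n$ in one dense call. Roundtrip covers [6] yield constant-factor filtering in time $d^{1+\delta}$, again for one call. Running one copy of [4] per value gives exact filtering in time $d^{2+o(1)}$ per branch. We know of no published subquadratic bound per branch for any constant factor.

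In this paper, we answer both questions for approximate filtering, assuming polynomially bounded integer costs.

- For every $\delta>0$, consistency up to a constant factor can be maintained down a whole branch in time $O(d^{1+\delta})$ (Theorem 2). The algorithm is always correct. Its time bound holds with high probability against a solver that sees the domains but not the random bits. For $m=O(n)$ and $\delta<1/4$, the whole branch costs less than the bound for one run of cost scaling.
- Consistency up to a factor $1+\varepsilon$ can be maintained deterministically in time $n\,d^{1+o(1)}/\varepsilon^3$ (Theorem 1). For fixed $\varepsilon$, this is the price of one call of Sellmann's algorithm, up to a factor $d^{o(1)}$.

The bounds do not cover backtracking, the constant factor is large, and the algorithms are not meant to be practical.

The obstacle is that the residual network in which [16] computes distances does not simply lose arcs. One deletion can reverse a path through all of its nodes. We therefore keep no matching. Instead we contract certain balanced node sets, which leaves an ordinary digraph with almost the right distances. We then show that a ball in this digraph defines an independent flow problem.

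Several ideas come from earlier work. The dual interior point method and its data structures are from [4]. Such methods were applied to partially dynamic single-source distances by Liu [13] and by Cui et al. [7]; the case of zero demands in our Lemma 2 is essentially the decremental result of [7]. Covering by roundtrip balls and pruning searches with pivots follow [6], and are related to Fineman's betweenness reduction [10]. Shrinking cores appear in [2]. The union bound over short transcripts is familiar from adaptive data analysis [9].

Section 2 defines the problem. Section 3 shows how to follow the optimum without a matching. Sections 4 and 5 find and maintain clusters, and Section 6 assembles the filtering algorithm. We conclude in Section 7.

## 2 Approximate Consistency along a Branch

Let $X_1,\dots,X_n$ have domains $D_i\subseteq\{\alpha_1,\dots,\alpha_m\}$. Initially, every value occurs in some domain and $d=\sum_i|D_i|$. The costs $c_{ij}$ are integers between $0$ and $d^{O(1)}$. An *assignment* uses each value $\alpha_j$ between $l_j$ and $u_j\le n$ times. The all different constraint is the case $l_j=0$, $u_j=1$.

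Let $z^*$ be the least cost of an assignment within the current domains, and let $z_{ij}$ be the least cost of one with $X_i=\alpha_j$. The *gap* is $g=\beta-z^*$. We may assume that $\beta$ is an integer with $\beta\le 1+n\max c_{ij}$.

**Definition 1.** *For $\gamma\ge1$, the constraint is* $\gamma$-consistent *if $g>0$ and $z_{ij}<z^*+\gamma g$ whenever $\alpha_j\in D_i$. A* $\gamma$-filter *reports failure if $g\le0$. Otherwise it makes the constraint $\gamma$-consistent, removing only values with $z_{ij}\ge\beta$.*

For $\gamma=1$ this is arc-consistency. Since $z^*+\gamma g\le\gamma\beta$, it is at least as strong as relaxing the bound to $\gamma\beta$, in the spirit of approximated consistency [17].

A *branch* is a sequence of calls. Before each call, the solver may remove values and lower $\beta$. Its choices may depend on all earlier outputs, but not on the filter's random bits or running time. Our time bounds are totals for the branch and omit $O(1)$ per call.

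A standard reduction (see [8]) explains why we approximate. Take a digraph with $\ell$ layers, whose arcs lead from each layer to the cyclically next one. Create a variable and a value for every vertex. Set $c_{ii}=0$, set $c_{ij}=T$ for every arc $(i,j)$, and let $\beta=\ell T+1$. If $\gamma<2$ and $T$ is large enough, a value with $i\ne j$ survives exactly when there is an $\ell$-cycle. Thus any factor below 2 makes even one call as hard as detecting $\ell$-cycles.

**The network.** Our networks have no capacities. A *flow for the demands $b$* is a vector $x\ge0$ with net inflow $b(v)$ at each node $v$. For a node potential $y$, the *slack* of an arc $e=(u,v)$ is $s_e=c_e+y(u)-y(v)$.

Create nodes $X_i$, $\alpha_j$ and $\alpha_j'$ with demands $-1$, $l_j$ and $u_j-l_j$, and a dummy node with demand $n-\sum_j u_j$. Add a *value arc* $(X_i,\alpha_j)$ of cost $c_{ij}$ for each $\alpha_j\in D_i$. Add free arcs into each $\alpha_j'$ from $\alpha_j$ and from the dummy.

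Next, replace each node by a path of copies, one per incident arc, joined by free arcs in both directions. One copy keeps the demand. Finally, add a permanent cycle through all nodes, with arcs of cost $\lceil\gamma\beta\rceil$.

The resulting network $G$ has $N=O(d)$ nodes and bounded degree, and it stays strongly connected. Integral flows of cost below $\gamma\beta$ avoid the cycle, and so they correspond to assignments. Every removal, by the solver or by the filter, deletes a value arc. We assume that $N$ is large, and write $O^*(f)$ for $f\cdot N^{o(1)}$.

**Tools.** Optimal flows and optimal potentials can be computed deterministically in almost-linear time [3]. We also use three deterministic data structures from [4], for graphs with $M$ edges. We pad small graphs so that $M\ge N^{\Omega(1)}$. Numbers are kept to polylogarithmically many bits, as in [4].

- **(T1)** [4, Theorem 1.6]. For polynomially bounded integer data, one can decide after every arc deletion whether the minimum flow cost exceeds a fixed threshold. The total time is $O^*(M)$.
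- **(T2)** [4, Theorem 1.5 and Section 4]. Let an undirected graph with polynomially bounded capacities undergo $M$ edge updates. In time $O^*(M)$, one can maintain a capacitated tree that contains its nodes. For disjoint node sets, the minimum cut between them in the tree is between $1$ and $q=N^{o(1)}$ times that in the graph.
- **(T3)** [4, Definition 5.2 and Theorem 5.4]. Consider an undirected graph with capacities $\bar u_e\ge1$ and a node vector $\nabla$ with sum zero, all bounded by $2^{\mathrm{polylog}\,N}$. The structure keeps a potential $y$ implicitly. It supports edge updates, moving an amount of $\nabla$ between two nodes, and reading $y(v)$. It holds a node set $C$, and returns $\nabla(C)$ and a number $\hat u\ge\bar u(\partial C)$ with
$$\nabla(C)/\hat u\le q^{-1}\min_{C'}\nabla(C')/\bar u(\partial C').$$
A *toggle* adds a given $\tau\le1/\hat u$ to $y$ on $C$. It reports each edge whose potential difference has moved by $\xi/\bar u_e$ since the edge was inserted or last reported. Operations take amortized time $O^*(1)$, and each toggle causes $O^*(1/\xi)$ reports, amortized.

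**Phases.** A phase starts by computing an optimal integral potential and replacing all costs by their slacks. The costs are then non-negative and the optimum is $0$. Let $g_0$ be the gap at this moment. If $g_0\le0$, we fail.

Otherwise we choose $\eta\le g_0/4$. The phase ends as soon as the optimum exceeds $\eta$, which (T1) detects, or $\beta$ has dropped by more than $\eta$. Within the phase, $g_0-2\eta\le g\le g_0$. If the ratio $g_0/\eta$ is the same in all phases, there are $O((g_0/\eta)\log N)$ phases.

Deletions are processed one by one, and the *time* $t$ counts them. Let $F_t(u,v)$ be the least cost of a flow for $b+1_v-1_u$. It equals the current optimum plus the residual distance from $u$ to $v$. Hence $F_t$ is non-negative, non-decreasing in $t$, and satisfies the triangle inequality. Put
$$\rho_t(u,v)=F_t(u,v)+F_t(v,u).$$
The cheapest flow with at least one unit on the value arc $e=(u,v)$ costs
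$$\mathrm{val}_t(e)=c_e+F_t(v,u).$$
We may remove $e$ if $\mathrm{val}_t(e)\ge g_0$, and we may keep it if $\mathrm{val}_t(e)<\gamma(g_0-2\eta)$.

## 3 Following the Optimum without a Matching

**Lemma 1.** *Let a network with $M$ arcs undergo arc deletions and stay strongly connected. Let its costs and the parameters $\mu$, $\Lambda\ge1$ and $\xi\le1$ lie between $N^{-O(1)}$ and $N^{O(1)}$, and let its demands be bounded by $N^{O(1)}$. Suppose that the optimum never exceeds $\Lambda\mu M$.*

*In total time $O^*(\Lambda M/\xi)$, one can deterministically maintain an implicit potential $y$ with positive slacks, and explicit numbers $\bar s_e$ and $w_e=N^{\pm O(1)}$. After each deletion, $|s_e-\bar s_e|\le\xi\bar s_e$, and some flow $x$ for $b$ satisfies*
$$w_e/3\le x_e\le w_e,\qquad x_es_e=O(\mu)\qquad\text{for all }e.$$

*Proof.* Scale the costs and $\mu$ so that the costs sum to 1. By strong connectivity, positive slacks are then at most 1. Put $p=1/\ln N$ and $\kappa=1/(2q)$. We may assume $\xi\le\kappa/100$. Starting from $y=0$, we decrease
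$$\Psi(y)=-\langle b,y\rangle/\mu+\sum_e s_e^{-p}/p .$$
Initially $\Psi=O(M\log N)$. Deletions decrease $\Psi$, and weak duality gives $\langle b,y\rangle/\mu\le\Lambda M$. As long as $\Psi$ does not increase, we therefore have $\sum_es_e^{-p}\le N^{O(1)}$ and $s_e\ge 2^{-O(\log^2N)}$.

Let $\bar s_e$ be the slack of $e$ at its last report, or its initial slack. We run (T3) with $\bar u_e=\bar s_e^{-1-p}$, where $\nabla(v)$ is the net inflow of $\bar u$ at $v$ minus $b(v)/\mu$. This is the gradient of $\Psi$, evaluated at the stored slacks. Since $\bar u_e\ge1/\bar s_e$, the reports ensure $|s_e-\bar s_e|\le\xi\bar s_e$.

While $\nabla(C)/\hat u\le-\kappa$, we toggle with $\tau=\kappa/(100\hat u)$. Along this step, $s_e$ stays within a factor $1\pm\kappa/50$ of $\bar s_e$. So $s_e^{-1-p}$ stays within a factor $1\pm\kappa/10$ of $\bar u_e$, and $\Psi$ changes by at most
$$\tau\nabla(C)+\tau\hat u\kappa/10\le-\kappa^2/200.$$
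Thus there are $O^*(\Lambda M)$ toggles, which gives the time bound.

When the loop stops, $|\nabla(C')|\le\bar u(\partial C')/2$ for all $C'$. By the max-flow min-cut theorem, there is a signed flow $h$ with net inflow $-\nabla$ and $|h_e|\le\bar u_e/2$. Then $x=\mu(\bar u+h)$ is a flow for $b$, and we put $w_e=3\mu\bar u_e/2$.

We have $x_es_e\le2\mu s_e^{-p}$. Consequently $\sum c_ex_e=\langle b,y\rangle+\sum x_es_e$ is polynomially bounded. So are $x_e$, $w_e$ and $1/s_e$, and therefore $s_e^{-p}=O(1)$. □

Before applying Lemma 1, we add an inverse polynomial amount to all costs. We choose it so small that the optimum, the values $F$, and the lengths of simple paths change by at most $\eta$.

For a node set $A$, write $F(A,v)=\min_{u\in A}F(u,v)$, and define $F(v,A)$ likewise.

**Lemma 2.** *Let a network with $M$ arcs, non-negative costs and integer demands, all bounded by $N^{O(1)}$, undergo arc deletions. Suppose that it stays strongly connected and that its optimum stays at most $\eta\ge N^{-O(1)}$. Let $A$ be a shrinking node set, and let $\eta\log^2N\le\Delta\le R\le N^{O(1)}$.*

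*In total time $O^*(M(R/\Delta)^2)$, one can deterministically maintain explicit estimates of $\min(R,F(A,v))$ for all $v$, with error at most $\Delta$. The same holds for $\min(R,F(v,A))$.*

We call such a structure a *monitor*.

*Proof.* Reversing the arcs and negating the demands reduces the second claim to the first.

Add a node $v_0$ with free arcs to the nodes of $A$, and with arcs of cost $R$ to and from every node. A removal from $A$ is now an arc deletion. An integral flow of cost below $R$ uses no arc of cost $R$. Hence $F(v_0,v)$ is within $\eta$ of $\min(R,F(A,v))$.

Put $\mu=\Delta/\log^2N\ge\eta$ and $P=\lceil MR/\mu\rceil$. Let $\omega(v)$ be one plus the initial in-degree of $v$. We apply Lemma 1 to the demands
$$\tilde b=Pb+\sum_{v\ne v_0}\omega(v)(1_v-1_{v_0}).$$
They can be met at cost $O(P\eta+MR)=O(MR)$. So we take $\Lambda=O(R/\mu)$ and $\xi=\mu/R$. The stored slack of the arc $(v_0,v)$ of cost $R$ reveals $y(v)-y(v_0)$ up to $O(\mu)$. It remains to show that this difference is within $O(\mu\log N)$ of $F(v_0,v)$.

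For one direction, note that $\langle\tilde b,y\rangle=\sum c_ex_e-\sum x_es_e\ge-O(\mu M)$. Every difference $y(v)-y(v_0)$ is $O(R)$, so $\langle b,y\rangle\ge-O(MR)/P=-O(\mu)$. Weak duality gives
$$F(v_0,v)\ge y(v)-y(v_0)-O(\mu).$$

For the other direction, let $f$ be an integral optimal flow for $b$. Give each arc the length $s_e$, and add a reverse arc of length $0$ wherever $f_e\ge1$. Let $\theta(u)$ be the distance from $u$ to $v$. For $0\le\theta<\theta(v_0)$, put $Z=\{u:\theta(u)\le\theta\}$.

No arc carrying $f$ leaves $Z$. So $b(Z)\ge0$, and $\tilde b(Z)\ge\omega(Z)$. The flow $x$ must bring this amount into $Z$. Since $x_e=O(\mu/s_e)$,
$$\sum_{e\text{ enters }Z}1/s_e\ \ge\ \omega(Z)/O(\mu).$$
Now define
$$\mathrm{vol}(\theta)=1+\sum_{e=(u,u'),\ u'\in Z}\min\{1,(\theta-\theta(u'))/s_e\}.$$
This function is at most $\omega(Z)$, and its right derivative is at least the left-hand side above. Hence it grows exponentially at rate $1/O(\mu)$. As it is always $O(M)$, we get $\theta(v_0)=O(\mu\log N)$.

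Augmenting $f$ along a shortest path from $v_0$ to $v$ shows that $F(v_0,v)\le2\eta+y(v)-y(v_0)+\theta(v_0)$. □

**Theorem 1.** *For polynomially bounded integer costs and $1/d\le\varepsilon\le1$, there is a deterministic $(1+\varepsilon)$-filter that takes time $n\,d^{1+o(1)}/\varepsilon^3$ per branch.*

*Proof.* Put $\Delta=\varepsilon g_0/8$, $R=2g_0$ and $\eta=\Delta/\log^2N$. For each variable, run a monitor for $F(\cdot,X_i)$. All copies of $X_i$ have the same values, because they are joined by free arcs in both directions.

Remove a value arc $e=(X_i,v)$ when $c_e$ plus the estimate at $v$ reaches $g_0+\Delta$. A removed arc has $\mathrm{val}(e)\ge g_0$. A remaining arc has
$$\mathrm{val}(e)<g_0+2\Delta\le(1+\varepsilon)(g_0-2\eta).$$
There are $O^*(1/\varepsilon)$ phases, and each takes time $O^*(nN/\varepsilon^2)$. □

To remove the factor $n$, we have to explore small neighbourhoods without touching the rest of the network. The next lemma provides a digraph in which this is possible.

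**Lemma 3.** *There is a $q'=N^{o(1)}$ such that the following holds for $\Delta=q'\eta$ and $\eta\ge N^{-O(1)}$. In time $O^*(N)$ per phase, one can deterministically maintain a partition of the nodes into* classes *of total demand zero. Let $H_t$ be $G$ together with a cycle of free arcs through each class, and let $\mathrm{dist}_t$ be its distance function. Then*
$$\mathrm{dist}_t(u,v)\le F_t(u,v)\le\mathrm{dist}_t(u,v)+\Delta .$$
*The arcs of $H_t$ at a given node can be listed in time $O(\log N)$.*

*Proof.* Apply Lemma 1 to $G$ with $\mu=\eta/(N\log N)$, $\Lambda=O(\log N)$ and $\xi=1$. Its flow $x$ has cost $\langle b,y\rangle+\sum x_es_e=O(\eta)$.

Maintain the tree of (T2) for the capacities $w_e$, suitably rescaled, and rebuild it after every $N$ updates. Discard the tree edges of capacity below 1. The classes are the sets of network nodes in the remaining components. Euler tour trees provide a cyclic order of each class.

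A discarded edge splits the nodes into two sides. If $Z$ is one of them, then $|b(Z)|\le w(\partial Z)<1$, and so $b(Z)=0$. Each class is the complement of a disjoint union of such sides. Hence its demand is zero.

The potential $\mathrm{dist}_t(u,\cdot)$ has non-negative slacks and is constant on classes. Its inner product with $b$ is thus zero, and weak duality gives the first inequality.

For the second inequality, let $z$ be the residual distance from $u$ with respect to an optimal flow. This is an optimal potential, and $F_t(u,v)\le z(v)-z(u)+O(\eta)$.

A cut that splits $j$ classes has capacity at least $j$ in the tree, and so at least $j/q$ in the graph. Integrating over the level sets of $z$ gives
$$\sum_{\text{classes }C}\Big(\max_Cz-\min_Cz\Big)\le q\sum_{e=(u',v')}w_e\,|z(v')-z(u')|.$$
If $s^z$ denotes the slacks of $z$, then $|z(v')-z(u')|\le c_e+s^z_e$. Moreover, $\sum x_es^z_e$ is the cost of $x$ minus the optimum. As $w_e\le3x_e$, the right-hand side is $O(q\eta)$.

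Some shortest path from $u$ to $v$ in $H_t$ visits each class in at most one contiguous stretch. Summing along it yields $z(v)-z(u)\le\mathrm{dist}_t(u,v)+O(q\eta)$. □

We may assume $q'\ge2\log^2N$. Define the *ball*
$$B_t(v,r)=\{w:\mathrm{dist}_t(v,w)+\mathrm{dist}_t(w,v)\le r\}.$$
It contains the shortest paths between $v$ and each of its nodes. Although $H_t$ both gains and loses arcs, Lemma 3 implies for $t'\le t$ that
$$\mathrm{dist}_{t'}\le\mathrm{dist}_t+\Delta,\qquad B_t(v,r)\subseteq B_{t'}(v,r+2\Delta).\tag{1}$$

A *pruned search* is Dijkstra's algorithm with a test. A node is *accepted*, and its arcs are scanned, only if its tentative distance passes the test. All our tests become easier as the distance decreases. So if every node of a path from the source passes with the length of its prefix, then the whole path is accepted. Since degrees are bounded, the number of tests is proportional to the number of accepted nodes.

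## 4 Finding Balls

Fix a constant integer $k\ge2$, and put
$$L=\lceil N^{1/k}\rceil,\qquad Q=2k^2+2,\qquad \Gamma=(2Q+2)^{k+2}.$$

**Lemma 4.** *Let $r\ge(2Q+4)\Delta$. There is a deterministic structure that answers a query $v$ at time $t$ with a set $U$ such that*
$$B_t(v,r)\subseteq U,\qquad |U|\le2L\,|B_t(v,\Gamma r)|.$$
*Its total time in a phase is $O^*(NL^5+L^2\sum|U|)$, where the sum ranges over all answers.*

*Proof.* **Regions.** We keep a tree of *regions*. A region of depth $\ell\le k$ consists of a node set $U$ with $|U|\le L^{k-\ell}$, a creation time $t_U$, and a unit $\sigma=2r(2Q+2)^{k-\ell}$. A node $w$ is *$j$-deep* in it if
$$B_{t_U}(w,(Q+1-j)\sigma)\subseteq U.$$
Every node $v$ has a *home* region in which it is $0$-deep. Initially this is the root, which contains all nodes. By (1), the home of $v$ always contains $B_t(v,r)$.

A region stores a list of functions $y:U\to\mathbb R$, at first only the zero function. If $y$ is stored at time $t'$, then $y(w)-y(u)$ will be at most the distance from $u$ to $w$ in $H_{t'}[U]$. Put
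$$\lambda(u,w)=\max_y\,(y(w)-y(u)).$$
This function is non-negative, satisfies the triangle inequality, and only grows. The region also stores a forward and a backward *label* for each of its nodes, initially $0$.

**Searches.** The *forward search of height $h$* from $v$ is a pruned search in $H_t[U]$. A node $w$ at tentative distance $p$ has the *level*
$$h-\lceil(p+\lambda(w,v))/\sigma\rceil .$$
It is accepted if its level is at least $\max(1,\mathrm{label}(w)-1)$. The backward search follows arcs in reverse, and uses $\lambda(v,w)$ and the backward labels.

Let $Y_h$ be the accepted set. Then $Y_{h-2}\subseteq Y_h$. In the search of height $h$, each node of $Y_{h-2}$ has a level above its label.

Suppose that $v$ has label at most 1, so that $v\in Y_2$. An *attempt* runs the searches of heights $2,4,\dots$ until $|Y_h|\le L^{1/k}|Y_{h-2}|$. This happens for some $h\le Q$, because $|U|\le L^k$. The attempt is *abandoned* as soon as a search has accepted more than $L^{k-\ell-1}$ nodes. At depth $k$, this happens at once.

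If the attempt is not abandoned, we *commit*. That is, we create the child region $Y_h$, and raise the label of each of its nodes to its level, if that is higher.

**Queries.** To answer a query $v$, we repeat the following in the home $U$ of $v$.

1. If $v$ has a label of at least 2, then the child that gave it this label becomes its home.
2. Otherwise, run the forward and the backward attempt in lockstep, and commit the first one that succeeds. This gives $v$ a label of at least 2.
3. If both attempts are abandoned, let $Y^+$ and $Y^-$ be their last accepted sets. Compute the distances $p(w)$ from all $w\in U$ to $v$ in $H_t[U]$. If at least half of $Y^+$ has $p(w)\le3Q\sigma$, return $U$. Otherwise, store the function $y=-\min(p,4Q\sigma)$.

In step 3, both sets have more than $|U|/L$ nodes. Every node of $Y^+$ is within distance $Q\sigma$ from $v$. So a returned set satisfies $|B_t(v,4Q\sigma)|\ge|U|/(2L)$, and we have $4Q\sigma\le\Gamma r$.

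**Step 1 is valid.** Put $\sigma_j=\sigma/2+2j\Delta$. Then $\sigma_j+4\Delta\le\sigma$ for $j\le Q$. We prove the following claim by induction on the commits, for forward labels; the backward case is symmetric.

> If a commit at time $t$ raises the label of a $j$-deep node $u$ to $j\ge2$, then all nodes of $B_t(u,\sigma_j)$ are accepted in it with level at least $j-1$.

Let $w\in B_t(u,\sigma_j)$, and let $t_U\le t'\le t$. By (1), the shortest paths between $u$ and $w$ at time $t'$ lie in $B_{t_U}(u,\sigma_j+4\Delta)\subseteq U$. Therefore $\lambda(w,u)\le\mathrm{dist}_t(w,u)+\Delta$.

Extend the search path to $u$ by a shortest path from $u$ to $w$. This increases the quantity $p+\lambda(\cdot,v)$ by at most $\sigma_j+\Delta\le\sigma$. So every node of the extension has level at least $j-1\ge1$ along it.

Suppose that one of these nodes is rejected, and let $w'$ be the first. Its label must be some $j'\ge j+1$. It lies in $B_{t_U}(u,\sigma)$, and so it is $j'$-deep. Let $t''$ be the time at which it received this label. By (1),
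$$u\in B_t(w',\sigma_j)\subseteq B_{t''}(w',\sigma_{j'}).$$
By induction, $u$ already had a label of at least $j'-1\ge j$. This is a contradiction, and the claim follows.

A $0$-deep node is $j$-deep for every $j$. Moreover, $\sigma/2$ is $Q+1$ times the unit of the child. So a node that moves in step 1 is $0$-deep in its new home.

**Running time.** Suppose that step 3 stores a function. Consider $w\in Y^+$ with $p(w)>3Q\sigma$, and $u\in Y^-$. Before the step,
$$\lambda(w,u)\le\lambda(w,v)+\lambda(v,u)\le2Q\sigma.$$
After the step, $\lambda(w,u)\ge y(u)-y(w)>2Q\sigma$, because $p(u)\le Q\sigma$. This happens to at least $|U|^2/(2L^2)$ pairs, and at most once to each pair. So a region stores $O(L^2)$ functions, and evaluating $\lambda$ takes time $O(L^2)$.

A commit raises at least $|Y_h|/L^{1/k}$ labels, and labels never exceed $Q$. The children of $U$ thus have total size at most $2QL^{1/k}|U|$. Hence all regions together have size $O(NL)$.

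By lockstep execution, a commit costs $O^*(L^2|Y_h|)$. An execution of step 3, with its abandoned attempts, costs $O^*(L^2|U|)$. Summing gives the stated bound. □

## 5 Maintaining a Cluster

Let $r\ge8\Delta$, with $r/\Delta$ bounded by a constant. Put $R_i=(2k+8)ir$, and define the constant $\Theta$ by $\Theta r=5R_k$. A *cluster* of radius $r$, opened at time $t_0$ around $v$, has the node sets
$$S=B_{t_0}(v,r),\qquad W=B_{t_0}(v,\Theta r).$$
We first show that $W$ can be cut out of the network, even though optimal flows may later cross its boundary. Define
$$\pi(w)=\tfrac12\big(\mathrm{dist}_{t_0}(v,w)-\mathrm{dist}_{t_0}(w,v)\big),$$
$$a(w)=\tfrac12\big(\Theta r-\mathrm{dist}_{t_0}(v,w)-\mathrm{dist}_{t_0}(w,v)\big).$$
Then $a\ge0$ exactly on $W$, and $a\ge2R_k+r$ on $S$.

A prime denotes reduction by $\pi$. For example, $F'_t(u,w)=F_t(u,w)+\pi(u)-\pi(w)$, and $c'$ and $\mathrm{dist}'_t$ are defined in the same way. Up to constants, $\pi-a$ and $\pi+a$ are $\mathrm{dist}_{t_0}(v,\cdot)$ and $-\mathrm{dist}_{t_0}(\cdot,v)$. The triangle inequality and Lemma 3 therefore give, for $t\ge t_0$,
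$$F'_t(u,w)\ge\mathrm{dist}'_{t_0}(u,w)\ge|a(u)-a(w)|.\tag{2}$$
In particular, $c'\ge0$ and $\mathrm{dist}'_t\ge-\Delta$. Since $\pi$ is constant on the classes of time $t_0$, we have $\langle b,\pi\rangle=0$. So $F'_t$ is the least flow cost with respect to $c'$, and the optimum is unchanged.

The *local network* consists of $G[W]$ with the costs $c'$, and a new node $o$. Every $w\in W$ is joined to $o$ in both directions by arcs of cost $a(w)$. The demands are $b$ on $W$ and zero at $o$. They sum to zero, because $W$ is a union of classes. Let $F^W_t$ be the analogue of $F_t$ in this network.

**Lemma 5.** *The local optimum is at most $\eta$, and $F^W_t\le F'_t$ on $W$. If $u,w\in W$, at least one of them lies in $S$, and $F^W_t(u,w)\le2R_k$, then $F'_t(u,w)\le F^W_t(u,w)+\eta$.*

*Proof.* By (2), an arc between $u\in W$ and a node outside $W$ has cost at least $a(u)$. So contracting the outside into $o$ maps flows to local flows without raising their cost. This proves the first two claims.

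Let $f$ be an integral optimal flow in $G$, and let $\hat f$ be its image. Let $f_1$ be an integral local flow that attains $F^W_t(u,w)$. The difference $f_1-\hat f$ contains a simple path from $u$ to $w$ whose forward arcs carry $f_1$ and whose backward arcs carry $\hat f$. If this path avoids $o$, then augmenting $f$ along it proves the claim.

Otherwise, let $u'$ be the node before $o$ on the path. The step from $u'$ to $o$ is either a forward arc of cost $a(u')$, or a backward arc, in which case $a(u')\le\eta$. Augmenting $f$ along the prefix up to $u'$, and using (2), we get
$$a(u)\le F'_t(u,u')+a(u')\le F^W_t(u,w)+2\eta.$$
The suffix after $o$ gives the same bound for $a(w)$. This contradicts $a\ge2R_k+r$ on $S$. □

Let $A\subseteq S$ be a shrinking set. By Lemmas 2 and 5, monitors in the local network provide estimates $\tilde F(A,w)$ and $\tilde F(w,A)$ for all $w\in W$. They are within $\Delta$ of $\min(2R_k,F'_t(A,w))$ and $\min(2R_k,F'_t(w,A))$, respectively. Each monitor takes total time $O^*(|W|+L)$, where the term $L$ pays for padding.

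A single centre would not serve us, since the solver could learn it and cut it off. Instead, the cluster keeps a *core* $K$, initially $S$, and publishes
$$\varphi(w)=\tilde F(K,w)+\tilde F(w,K).$$
Outside $W$, we set $\varphi=\infty$. Hidden samples keep the diameter of the core small.

**Alarms.** Let $J$ be an odd integer, at least a sufficiently large constant times $L\log N$ and of that order. For each *tier* $i=1,\dots,k$, put $\nu_i=\lceil|S|/L^i\rceil$. Draw $J$ sets $A_i^1,\dots,A_i^J$, each consisting of $\nu_i$ independent uniform samples from $S$. Note that $\nu_k=1$. We run monitors in both directions for all sets $A_i^j\cap K$.

A node $u\in K$ raises a *forward alarm of tier $i$* if $\tilde F(u,A_i^j\cap K)>R_i$ for a majority of the indices $j$. Backward alarms are symmetric. Alarms of lower tiers are served first.

To serve a forward alarm, we choose a height $h$ with
$$R_{i-1}+r\le h\le R_{i-1}+(2k+1)r,$$
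and remove from $K$ all nodes $w$ with $\mathrm{dist}'_t(u,w)<h$, including $u$. We call the removed set a *piece*.

To find the piece quickly, we maintain for $w\in W$ the number
$$\psi(w)=\max\big(0,\ \max\,(h''-\mathrm{dist}'_{t''}(u'',w))\big).$$
The inner maximum ranges over the forward alarms $(u'',h'',t'')$ served so far. Nodes of $K$ have $\psi=0$. By (1) and $\mathrm{dist}'_t\ge-\Delta$,
$$\psi(w')\le\psi(w)+\mathrm{dist}'_t(w',w)+\Delta.$$

Run a pruned search from $u$ in $H_t[W]$. It accepts a node $w$, reached by a path of reduced length $p$, if $h-p>\psi(w)-r$.

Suppose that $h-\mathrm{dist}'_t(u,w)>\psi(w)$. Every node $w'$ on a shortest path from $u$ to $w$ has $\mathrm{dist}'_t(u,w')<h+\Delta$, and so it lies in $W$ by (1) and (2). It also passes the test, by the inequality for $\psi$. Hence the search updates $\psi$ exactly and finds the whole piece.

We try the heights $R_{i-1}+r+2jr$ for $j=0,1,\dots$, and use the first $j\ge1$ whose accepted set is at most $L$ times as large as the preceding one. Then $j\le k$. For every node of the preceding set, $\psi$ rises by more than $r$. As $\psi=O(r)$, all searches of the cluster together take time $O^*(L|W|)$.

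For the next lemma, assume that the surrounding algorithm proceeds in *steps*, chosen by a fixed priority rule, and that it depends on the samples only through the alarms that it serves.

**Lemma 6.** *A cluster can be maintained in total time $O^*(L(|W|+L))$, with the following properties.*

a) *If $\rho_t(u,w)\le r+2\Delta$ for some $u\in K$, then $\varphi(w)\le2r$.*

b) *If $\varphi(u)\le2r$ and $\rho_t(u,w)\le r$, then $\varphi(w)\le4r$.*

c) *If no alarm is pending and $\varphi(u),\varphi(w)\le4r$, then $\rho_t(u,w)\le\Theta r$.*

d) *With high probability, the following holds during the first $N^3$ steps. Whenever a node $u$ leaves $K$ at time $t$, at least $|S|/3$ nodes $w\in S$ have $\rho_t(u,w)>3r$.*

*Proof.* The time bound follows from the discussion above, since there are $O^*(L)$ monitors.

a), b) In both cases $F'_t(K,w)\le4r$, so $w\in W$ by (2). Recall that $\rho_t(u,w)=F'_t(u,w)+F'_t(w,u)$. The triangle inequality gives $\varphi(w)\le r+4\Delta$ in the first case and $\varphi(w)\le3r+4\Delta$ in the second.

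c) Let $u',w'\in K$. Neither raises an alarm of tier $k$. Two majorities intersect, so some index $j$ satisfies both $\tilde F(u',A_k^j\cap K)\le R_k$ and $\tilde F(A_k^j\cap K,w')\le R_k$. Since $A_k^j$ is a single node, $F'_t(u',w')\le2R_k+2\Delta$. Going through the core in both directions, we obtain
$$\rho_t(u,w)\le8r+4R_k+8\Delta\le5R_k.$$

d) Call a set $Y\subseteq S$ *crowded* for tier $i$ if $|Y|\le|S|/3$ and $Y$ contains at least half of the $J\nu_i$ samples of that tier. By Hoeffding's inequality, a fixed set is crowded with probability at most $e^{-J\nu_i/18}$. We consider two kinds of *candidate* sets:

- the sets $\{w\in S:\rho_t(u,w)>3r\}$, for all $u$ and $t$;
- the union of the first $\nu_i$ pieces of tier $i+1$ that have size at most $|S|/(3\nu_i)$.

Fix all random bits except the samples of tier $i$ of this cluster, including any random bits of the solver. The course of the algorithm and of the solver is then determined by the list of served alarms of tier $i$, each given by its step, node and direction. There are $N^{O(L\nu_i)}$ lists of length at most $4L\nu_i$. Each of them determines $N^{O(1)}$ candidates, independently of the samples.

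By the choice of $J$ and a union bound, with high probability no candidate is crowded for tier $i$ as long as at most $4L\nu_i$ alarms of tier $i$ have been served. Assume this for all $i$.

We show by induction that these limits are never exceeded. Tier 1 has at most $|S|\le L\nu_1$ alarms, since each removes a node.

When an alarm of tier $i+1$ is served at $u$, there is no alarm of tier $i$. Say that the alarm is a forward one. For a majority of $j$, the set $A_i^j\cap K$ contains a node $w$ with $F'_t(u,w)\le R_i+\Delta<h$. So the piece contains at least $J/2$ samples of tier $i$.

Pieces are disjoint. Hence fewer than $3\nu_i$ of them are larger than $|S|/(3\nu_i)$. Fewer than $\nu_i$ of them have at most this size, since otherwise the second candidate would be crowded. Thus tier $i+1$ has fewer than $4\nu_i\le4L\nu_{i+1}$ alarms.

Finally, suppose that $u$ leaves $K$ at time $t$, although
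$$Z=\{w\in S:\rho_t(u,w)\le3r\}$$
has more than $2|S|/3$ nodes. Note that $u\in Z$. At all times up to $t$, any two nodes of $Z$ satisfy $F'\le6r$.

Consider the first piece that meets $Z$. Say that it is removed by a forward alarm of tier $i$ at $u'$. Just before, $Z\subseteq K$, and every $w\in Z$ has
$$F'(u',w)\le h+\Delta+6r\le R_i-\Delta.$$
Since $u'$ raised the alarm, a majority of the sets $A_i^j$ must miss $Z$. So the candidate $S\setminus Z$ is crowded, which is a contradiction. □

## 6 The Filtering Algorithm

In each phase, we set $\Delta=g_0/(Q+2)$ and $\eta=\Delta/q'$. We use the radii
$$r_j=2g_0(\Gamma\Theta)^j,\qquad j=0,\dots,k.$$
We maintain $H_t$, and one structure of Lemma 4 for each radius $\Theta r_j$. A cluster of radius $r$ *covers* a node $u$ if $\varphi(u)\le2r$.

At the start of the phase, we remove all value arcs with $c_e\ge g_0$. In each call, we then perform the first applicable step from the following list, until none applies. Ties are broken by a fixed rule.

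1. Pass a pending deletion to all structures that contain the arc.
2. Serve an alarm.
3. If a cluster of radius $r$ covers the tail of a value arc $(u,w)$ and has $\varphi(w)>4r$, remove this value.
4. If a node $v$ is not covered, query it with the radii $\Theta r_0,\Theta r_1,\dots$, obtaining sets $U_0,U_1,\dots$. Stop at the first $j$ with $|U_j|\le2L^2|B_t(v,r_j)|$, and open a cluster of radius $r_j$ around $v$.

In step 4, two runs of Dijkstra's algorithm in $H_t[U_j]$ yield the required balls and distances. A failed test implies $|B_t(v,r_{j+1})|>L\,|B_t(v,r_j)|$, so the step stops with $j<k$. For the new cluster, $W$ and all the sets $U_0,\dots,U_j$ have size at most $2L^2|S|$.

**Theorem 2.** *Assume polynomially bounded integer costs. For every fixed $\delta>0$, there is a constant $\gamma$ and a randomized $\gamma$-filter for the minimum weight all different constraint, and for the global cardinality constraint with costs, that takes time $O(d^{1+\delta})$ per branch with high probability. Its outputs are always correct. The time bound holds against every solver that sees only these outputs. One can take $\gamma=2^{O(k^2\log k)}$, where $k=\max(2,\lceil7/\delta\rceil)$.*

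*Proof.* **Only inconsistent values are removed.** The initial removals have $\mathrm{val}_t(e)\ge c_e\ge g_0$. Now let $e=(u,w)$ satisfy $\mathrm{val}_t(e)<g_0$. Since $F_t(u,w)\le c_e+\eta$, we have $\rho_t(u,w)<g_0+\eta\le r_0$. By Lemma 6(b), step 3 does not remove $e$.

**The result is $\gamma$-consistent.** When no step applies, the tail of every remaining value arc $e=(u,w)$ is covered by some cluster, and this cluster has $\varphi(w)\le4r$. By Lemma 6(c),
$$\mathrm{val}_t(e)\le c_e+\rho_t(u,w)<g_0+\Theta r_k.$$
As $g_0-2\eta\ge g_0/2$, we can take $\gamma=2+4\Theta(\Gamma\Theta)^k$. Neither of these two arguments depends on the samples.

**Running time.** Consider the first $N^3$ steps of a phase. With high probability, Lemma 6(d) holds for all clusters opened during these steps.

The cores of the clusters of one radius $r$ are disjoint. Indeed, if the set $S=B_t(v,r)$ of a new cluster met an existing core of that radius, then $v$ would be covered by Lemma 6(a).

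Fix a node $u$ and a radius $r$, and consider the set
$$Z_t=\{w:\rho_t(u,w)\le3r\}.$$
It contains $u$ and only shrinks. When $u$ enters the core of a new cluster of radius $r$, Lemma 3 gives $S\subseteq Z_t\subseteq W$. By the time $u$ leaves this core, $Z_t$ has lost at least $|S|/3\ge|W|/(6L^2)$ nodes. So it has shrunk by a factor of at most $1-1/(6L^2)$.

Hence $u$ enters $O(L^2\log N)$ cores of each radius, and over all clusters
$$\sum|S|=O^*(NL^2),\qquad\sum|W|=O^*(NL^4).$$
The number of steps is $O(N+\sum|S|)<N^3$, so our analysis covers the whole phase.

By Lemma 6, the clusters take time $O^*(NL^5)$. By Lemma 4, the queries take time $O^*(NL^6)$. Alarms, uncovered nodes and removable arcs are detected by counters and local checks, which are updated whenever an estimate changes.

There are $O^*(1)$ phases, so the total time is $N^{1+6/k+o(1)}=O(d^{1+\delta})$. In the unlikely event that a phase exceeds its time bound, we restart it with fresh random bits. □

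## 7 Conclusions

We have shown that, for polynomially bounded integer costs, constant-factor cost based filtering down a whole branch is possible in randomized time $O(d^{1+\delta})$. Filtering with factor $1+\varepsilon$ is possible deterministically in time $n\,d^{1+o(1)}/\varepsilon^3$. Neither algorithm maintains an assignment. Three questions remain open:

1. Can the factor $2+\varepsilon$ be maintained down a branch within the cost scaling bound?
2. Can Theorem 2 be made deterministic?
3. What can be saved when the search also backtracks?
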